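# Testing Surface Area under Every Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of testing whether an unknown $n$-dimensional set $F$ has small surface area, when the distance between sets is measured by an *arbitrary* probability distribution $\mu$. Given $A$ and $\epsilon$, the goal is an algorithm that:

- accepts (whp) if $F$ is $(\epsilon/\kappa)$-close under $\mu$ to a set of surface area at most $A$;
- rejects (whp) if $F$ is not $\epsilon$-close under $\mu$ to any set of surface area at most $\kappa A$.

For $n=1$, Balcan et al. [BBBY12] gave a constant-query tester for every $\mu$. For $n>1$, the testers of Kothari et al. [KNOW14] and Neeman [Nee14] require $\mu$ to be the measure that defines surface area.

We remove this requirement. There is a universal constant $\kappa$ such that $O(1/\epsilon)$ queries suffice in every dimension and under every $\mu$, for both Euclidean and Gaussian surface area. Each query is distributed according to $\mu$. If $\mu$ is an unknown distribution of bounded density on the torus, it is enough to label $O(1/\epsilon)$ points of an unlabeled sample.

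The tester comes from a geometric theorem: every distribution has its own "Buffon needle". For all $\mu$ and $\delta>0$ there is a pair of correlated $\mu$-random points such that each set $F$ separates them with probability comparable to $\inf_G\{\mu(F\triangle G)+\delta\,\mathrm{surf}(G)\}$, up to a universal constant.

## 1 Introduction

Surface area measures the complexity of a decision boundary, and it governs how hard a set is to learn [KOS08]. Kothari, Nayyeri, O'Donnell and Wu [KNOW14] discovered that it can be tested with a number of queries independent of the dimension. Their test drops a short random needle and checks whether its ends receive different labels. One of their motivations was to check cheaply, before learning, whether a simple classifier fits the data.

Their guarantee applies when the data are uniform or standard Gaussian. Data usually occupy a tiny part of the space, with densities that vary over many orders of magnitude. Two sets can then be close in volume and still disagree on most of the data, and a uniformly dropped needle almost never lands where labels are available. This paper shows that dimension-free testing is possible with no assumption at all on the data distribution.

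### 1.1 Property testing under a distribution

The ambient space $\Omega$ is either the torus $\mathbb T^n=\mathbb R^n/\mathbb Z^n$ with Lebesgue measure, or $\mathbb R^n$ with the standard Gaussian measure $\gamma_n$. In both cases we write $\mathrm{vol}$ for this measure and $\mathrm{surf}$ for the associated surface area. A *smooth set* is an open set lying locally on one side of a $\mathcal C^\infty$ boundary.

Let $\mu$ be any Borel probability measure on $\Omega$. It may be singular or have atoms. Sets $F$ and $G$ are *$\epsilon$-close* if $\mu(F\triangle G)\le\epsilon$.

A tester needs some information about $\mu$: even for $n=1$, a bounded total number of samples and queries does not suffice [BBBY12]. We consider two models. In the first, $\mu$ is known. In the second, the *active* model of [BBBY12], the tester receives an unlabeled sample from $\mu$ and may query only points of that sample. In both, the resource being counted is the number of queries to $F$.

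### 1.2 Prior and related work

In dimension one, the problem is to test unions of intervals, and it goes back to Kearns and Ron [KR98]. Balcan, Blais, Blum and Yang [BBBY12] gave an active tester with $O(1/\epsilon^4)$ queries under every distribution, and Blum and Hu [BH18] gave a tolerant one. General distributions are easy to handle on the line, because the quantile map makes $\mu$ uniform and preserves the number of intervals. Higher dimensions have no such change of variables.

For $\mu=\mathrm{vol}$ and all $n$, Kothari et al. obtained any approximation factor above $4/\pi$ with $O(1/\epsilon)$ queries. Neeman [Nee14] obtained any factor above $1$. He also treated weighted manifolds with a curvature bound, again with one measure defining both distance and area. If $\mu\le M\cdot\mathrm{vol}$, these testers can be run with proximity parameter $\epsilon/M$. That costs $O(M/\epsilon)$ queries, most of which may fall outside the support of $\mu$, and $M$ is often exponential in $n$ or infinite.

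The quantity we estimate is known in analysis as the $K$-functional between $L^1(\mu)$ and the functions of bounded variation. For Lebesgue measure it is classically equivalent to a modulus of continuity; see [PS17] for its interpretation in terms of sets. Shvartsman [Shv12] described the corresponding functional for $L^p(\mu)$ and the Sobolev space $L^1_p(\mathbb R^n)$, for arbitrary $\mu$, when $p>n$. His description is explicit, and its constants depend on $n$ and $p$. Surface area is the case $p=1$.

### 1.3 Our results

**Theorem 1.1.** *There is a universal constant $\kappa$ with the following property. For every $n$, either choice of $\Omega$, every Borel probability measure $\mu$ on $\Omega$, and all $A>0$ and $0<\epsilon<1$, there is a tester that makes $O(1/\epsilon)$ nonadaptive queries to a Borel set $F$. Each query has law $\mu$, and:*

- (Completeness.) *If $F$ is $(\epsilon/\kappa)$-close to a smooth set of surface area at most $A$, the tester accepts with probability at least $9/10$.*
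- (Soundness.) *If $F$ is not $\epsilon$-close to any smooth set of surface area at most $\kappa A$, the tester rejects with probability at least $9/10$.*

Completeness also holds for a set $G$ of finite perimeter in place of the smooth set, provided that $\mu(\partial G)=0$ or $\mu$ has a density (Fact 2.3). The query bound is optimal already for the uniform measure. There a tester must distinguish $\emptyset$ from very fine stripes filling a random slab of volume $4\epsilon$.

Theorem 1.1 follows from our main geometric result. For $\delta>0$ define
$$K_\delta(F)=\inf_{G\text{ smooth}}\big\{\mu(F\triangle G)+\delta\,\mathrm{surf}(G)\big\}.$$

**Theorem 1.2.** *There is a universal constant $\kappa_0\ge1$ such that, for every $n,\Omega,\mu$ and $\delta>0$, there is an exchangeable pair of random points $(X,Y)$, each with law $\mu$, satisfying*
$$\frac1{\kappa_0}K_\delta(F)\ \le\ \Pr[1_F(X)\ne1_F(Y)]\ \le\ K_\delta(F)\qquad\text{for every Borel set }F.$$

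We call $(X,Y)$ a *$(\mu,\delta)$-needle*. We prove the theorem for all functions in $L^1(\mu)$ (Theorem 6.2). It thus describes the entire $K$-functional at $p=1$, for every measure, with constants independent of the dimension.

For unknown distributions, the density bound affects only the amount of unlabeled data.

**Theorem 1.3.** *Let $\mu$ be an unknown distribution on $\mathbb T^n$ with density at most a given $M$. The completeness and soundness of Theorem 1.1 are achieved by an active tester that draws $O\big(\epsilon^{-2}\lceil\kappa\sqrt n\,MA/\epsilon\rceil^n\big)$ unlabeled points and queries $O(1/\epsilon)$ of them. The implied constants are universal.*

Theorem 1.2 also has a consequence for least-area separating surfaces. Let $Q_1,\dots,Q_m\subseteq\Omega$ be disjoint compact sets of positive volume. For $I\subseteq[m]$, let $\mathrm{sep}(I)$ be the least surface area of a set of finite perimeter which, up to null sets, contains $Q_i$ for $i\in I$ and avoids the other $Q_i$.

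**Corollary 1.4.** *There are weights $w_{ij}=w_{ji}\ge0$ such that, for all $I\subseteq[m]$,*
$$\frac1{\kappa_0}\mathrm{sep}(I)\le\sum_{i\in I,\,j\notin I}w_{ij}\le\mathrm{sep}(I).$$

In the language of Moitra [Moi09], Euclidean and Gaussian space have vertex cut sparsifiers of constant quality, in every dimension. For general networks the loss must grow with $m$ [MM16], and Naor [Nao26] has bounded it by $O(\sqrt{\log m})$.

These results have two limitations. Our constants are very large, so we do not improve on [Nee14] when $\mu=\mathrm{vol}$. Also, the needle is obtained by duality, and we make no claim about running time.

### 1.4 Our methods

A natural first attempt is to shorten the needle where $\mu$ is dense. To see the difficulty, let $\mu$ place mass at distances $2^{-1},\dots,2^{-L}$ on both sides of a hyperplane, and let $F$ be one side. Symmetric needles long enough to compare neighboring layers will cross the hyperplane at all $L$ scales. The same boundary is then counted $L$ times. A good needle must avoid crossing the hyperplane, and for a general $\mu$ it is unclear which surfaces to avoid.

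We let an adversary name them. By the minimax principle, it is enough to handle a *known* random set of small average surface area. Such a set defines a pseudometric $d(x,y)$, the probability that it separates $x$ from $y$. This use of duality follows work on oblivious routing and vertex sparsification [Räc08, Moi09, MM16].

We then seek a smoothing kernel $p(x)$ that moves each point by $O(\rho)$ in $d$, and whose local Lipschitz constant integrates to $O(\text{area}/\rho)$. The nonuniform random threshold of [KNOW14] turns any such kernel into a sound test. The new work lies in constructing the kernel, and it has two parts.

First, call a scale *good* at $x$ if more than a *quarter* of the Gaussian of that scale around $x$ stays $d$-close to $x$. It matters that a quarter is less than a half: beside a flat wall, every scale is good. A one-sided form of Buffon's formula shows that the total cost of bad scales, summed over all scales, is bounded by the surface area (Lemma 5.2).

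Second, we would like to smooth at the coarsest scale below which all scales are good. But a tiny change in $x$ can move that scale by arbitrarily many powers of two. We therefore sample twenty points at each scale and maintain lists of representatives as the scales get finer. The lists near $x$ change only a bounded number of times along its whole run of good scales (Lemma 5.4). The exact stopping scale then hardly matters.

### 1.5 Organization of the paper

Section 2 contains preliminaries, and Section 3 derives the tester from Theorem 1.2. Sections 4–6 prove that theorem: kernels give sound tests, good kernels exist, and duality gives completeness. Section 7 treats unknown distributions.

## 2 Technical preliminaries

**Notation 2.1.** The letter $C$ denotes universal constants. For measures, $\|\cdot\|$ is the total variation norm, so two probability measures are at distance at most $2$. If $\alpha,\beta$ are nonnegative measures of mass at least $m_0>0$, then
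$$\Big\|\frac\alpha{\|\alpha\|}-\frac\beta{\|\beta\|}\Big\|\le\frac2{m_0}\|\alpha-\beta\|.\tag{1}$$
A *kernel* $p$ assigns to each $x\in\Omega$ a probability measure $p(x)$, in a Borel way. Its *slope* is
$$\operatorname{slope}p(x)=\limsup_{x'\to x}\frac{\|p(x')-p(x)\|}{|x'-x|}.$$
The slope of a real function is defined in the same way. A function $g$ whose slope is bounded on all of $\Omega$ is Lipschitz, and then $|\nabla g|=\operatorname{slope}g$ almost everywhere.

**Definition 2.2.** Let $\mathrm{TV}(g)=\int|\nabla g|\,d\mathrm{vol}$. For $f\in L^1(\mu)$, set
$$K_\delta(f)=\inf\big\{\|f-g\|_{L^1(\mu)}+\delta\,\mathrm{TV}(g):\ g\text{ bounded and locally Lipschitz}\big\}.$$

This is a seminorm. It vanishes on constants and is at most $\|f\|_{L^1(\mu)}$.

**Fact 2.3.** *(a) The infimum may be restricted to $g\in\mathcal C_c^\infty(\Omega)$. (b) $K_\delta(1_F)=K_\delta(F)$ for every Borel $F$. (c) If $G$ has finite perimeter, and $\mu(\partial G)=0$ or $\mu$ has a density, then $K_\delta(G)\le\delta\,\mathrm{surf}(G)$.*

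*Proof.* On $\mathbb R^n$, let $\chi_R\in\mathcal C_c^\infty$ take values in $[0,1]$, equal $1$ on the ball of radius $R$, and satisfy $|\nabla\chi_R|\le1/R$. On the torus let $\chi_R=1$. For (a), multiply $g$ by $\chi_R$ for large $R$, and mollify.

For (b), let $g\in\mathcal C_c^\infty$. By Sard's theorem, $G_t=\{g>t\}$ is smooth for almost every $t\in(0,1)$. We have $\int_0^1\mu(F\triangle G_t)\,dt\le\|1_F-g\|_{L^1(\mu)}$, and the coarea formula [AFP00] gives $\int_0^1\mathrm{surf}(G_t)\,dt\le\mathrm{TV}(g)$. Hence $K_\delta(F)\le K_\delta(1_F)$.

Conversely, let $G$ be smooth. As $t\to0$, the function $\chi_R\min\{1,\mathrm{dist}(\cdot,G^c)/t\}$ converges to $\chi_R1_G$ everywhere. Its total variation has limit superior at most $\mathrm{surf}(G)+1/R$. Let $R\to\infty$.

For (c), use $\chi_R$ times a mollification of $1_G$. The hypothesis makes the mollifications converge $\mu$-almost everywhere. □

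**Definition 2.4.** Let $X_0\sim\mathrm{vol}$ and $Z\sim\gamma_n$ be independent. Define a random path by
$$X_t=X_0+tZ\quad\text{(torus)},\qquad X_t=(\cos t)X_0+(\sin t)Z\quad\text{(Gaussian)}.$$
The *scales* are $s_j=2^{-j}s_0$ for $j\ge0$. In Gaussian space $s_0=\pi/2$, and on the torus $s_0$ will be chosen large. Let $P_j(x)$ be the law of $X_{s_j}$ given $X_0=x$.

For every $t$, the pair $(X_t,\dot X_t)$ has law $\mathrm{vol}\otimes\gamma_n$. Given $X_t$, each of $X_{t+s_j}$ and $X_{t-s_j}$ has law $P_j(X_t)$. The formula for the distance between two translates of a Gaussian gives
$$\|P_j(x)-P_j(x')\|\le L_j|x-x'|,\tag{2}$$
where $L_j=1/s_j$ on the torus and $L_j=\cot s_j$ in Gaussian space. In both cases $L_j\le1/s_j$. In Gaussian space $L_0=0$, and on the torus $L_0$ can be made arbitrarily small.

## 3 The algorithm

Set $\kappa=200\kappa_0$. The tester of Theorem 1.1 is as follows.

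1. Put $\delta=\epsilon/(\kappa A)$.
2. Draw $\lceil C\kappa/\epsilon\rceil$ independent $(\mu,\delta)$-needles and query both ends of each.
3. Accept if the fraction of needles whose labels differ is at most $25\epsilon/\kappa$. Otherwise reject.

*Proof of Theorem 1.1, assuming Theorem 1.2.* In the completeness case, $K_\delta(F)\le\epsilon/\kappa+\delta A=2\epsilon/\kappa$. So the labels differ with probability at most $2\epsilon/\kappa$.

In the soundness case, every smooth $G$ has $\mu(F\triangle G)>\epsilon$ or $\delta\,\mathrm{surf}(G)>\epsilon$. Thus $K_\delta(F)\ge\epsilon$, and the labels differ with probability at least $\epsilon/\kappa_0=200\epsilon/\kappa$. A Chernoff bound finishes the proof. □

## 4 Soundness

Fix $\mu$ and $\delta$.

**Definition 4.1.** A finite Borel measure $\pi$ on $\Omega\times\Omega$ is *sound* if
$$K_\delta(f)\le\int|f(x)-f(y)|\,d\pi(x,y)\qquad\text{for all bounded continuous }f.$$

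Sound measures form a convex set. The next lemma produces them. It adapts the coarea argument of [KNOW14], with a parabolic threshold density in place of the triangular one.

**Lemma 4.2.** *Let $p$ be a kernel from $\Omega$ to $\Omega$ with $\operatorname{slope}p\le h$ everywhere, where $h$ is bounded and Borel. Let $Y_x,Y_x'$ be independent samples from $p(x)$. Then the measure $\pi$ defined by*
$$\int\Phi\,d\pi=3\int\mathbf E\,\Phi(x,Y_x)\,d\mu(x)+3\delta\int h(x)\,\mathbf E\,\Phi(Y_x,Y_x')\,d\mathrm{vol}(x)\tag{3}$$
*is sound.*

*Proof.* We may assume $0\le f\le1$. Define
$$u_t(x)=\Pr[f(Y_x)>t],\qquad\psi(u)=3u^2-2u^3,\qquad g(x)=\int_0^1\psi(u_t(x))\,dt.$$
(Thus $g(x)$ is the expected median of $f$ over three samples from $p(x)$.) The function $\psi$ fixes $0$ and $1$ and is $3$-Lipschitz on $[0,1]$. Therefore
$$|g(x)-f(x)|\le3\int_0^1\big|u_t(x)-1_{\{f(x)>t\}}\big|\,dt=3\,\mathbf E|f(Y_x)-f(x)|.$$

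Let $D=\|p(x')-p(x)\|$. We have $|u_t(x')-u_t(x)|\le D$ and $|\psi''|\le6$, so
$$|g(x')-g(x)|\le D\int_0^16u_t(x)(1-u_t(x))\,dt+3D^2=3D\,\mathbf E|f(Y_x)-f(Y_x')|+3D^2.$$
It follows that $\operatorname{slope}g(x)\le3h(x)\,\mathbf E|f(Y_x)-f(Y_x')|$ for every $x$. In particular $g$ is Lipschitz. Substituting $g$ into Definition 2.2 proves the lemma. □

## 5 Smoothing at a variable scale

The measure $\mu$ plays no role in this section. Fix $g_1,\dots,g_m\in\mathcal C_c^\infty(\Omega)$ and put
$$d(x,y)=\sum_i|g_i(x)-g_i(y)|,\qquad\lambda(x)=\sum_i|\nabla g_i(x)|.$$
Then $d$ is a continuous pseudometric, and
$$\limsup_{x'\to x}\frac{d(x,x')}{|x-x'|}\le\lambda(x).\tag{4}$$
Write $B(c,\rho)=\{y:d(c,y)<\rho\}$. Our goal is the following theorem.

**Theorem 5.1.** *Let $r:\Omega\to(0,\infty)$ be $1$-Lipschitz with respect to $d$, bounded, and bounded away from $0$. Let $\eta>0$. There are a kernel $p$ and a bounded Borel function $h\ge\operatorname{slope}p$ such that:*

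1. *for every $x$, a sample $Y\sim p(x)$ satisfies $d(x,Y)\le Cr(x)$ almost surely;*
2. *$\int rh\,d\mathrm{vol}\le C\int\lambda\,d\mathrm{vol}+\eta$.*

Until the last step of the proof, we work at a constant resolution $\rho>0$.

### 5.1 A one-sided Buffon inequality

Call $j$ *bad* at $x$ if $P_j(x)(B(x,\rho))\le1/4$, and *good* otherwise. Define
$$b_\rho(x)=\sum_{j\text{ bad at }x}\frac1{s_j}.$$
The $g_i$ are smooth and compactly supported, so $\mathbf E_{Y\sim P_j(x)}\,d(x,Y)\to0$ uniformly in $x$ as $j\to\infty$. Hence there is a $J$ such that every $j\ge J$ is good everywhere. In particular $b_\rho$ is bounded. None of our estimates will depend on $J$.

**Lemma 5.2.** *Let $U,V$ be Borel sets with $B(x,\rho)\subseteq V$ for all $x\in U$. Then*
$$\int_Ub_\rho\,d\mathrm{vol}\le\frac{48}\rho\int_V\lambda\,d\mathrm{vol}.$$

*Proof.* Along the random path of Definition 2.4, let $v(t)=\sum_i|\langle\nabla g_i(X_t),\dot X_t\rangle|$. Then $d(X_t,X_{t'})\le\int_t^{t'}v$ for $t\le t'$. Since $\dot X_t$ is a standard Gaussian independent of $X_t$, we also have $\mathbf E[v(t)\mid X_t]\le\lambda(X_t)$.

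Call $(t,j)$ *stranded* if $X_t\in U$ and *neither* of the points $X_{t\pm s_j}$ lies in $B(X_t,\rho)$. Condition on a value of $X_t$ in $U$ at which $j$ is bad. By the union bound, $(t,j)$ is then stranded with probability at least $1/2$. Consequently
$$s_0\int_Ub_\rho\,d\mathrm{vol}\le2\,\mathbf E[\Sigma],\qquad\text{where}\quad\Sigma=\int_0^{s_0}\sum_j\frac{1_{\{(t,j)\text{ stranded}\}}}{s_j}\,dt.\tag{5}$$

Fix the path and let $W=\int_{-s_0}^{2s_0}v$. If $W<\rho$, then $\Sigma=0$. Otherwise, divide $[-s_0,2s_0]$ into $\lfloor W/\rho\rfloor+1$ intervals on which $v$ has equal integrals. This common integral lies in $[\rho/2,\rho)$.

Let $I$ be one of these intervals. If $t\in I$ and $s_j\le|I|/2$, then one of $t\pm s_j$ lies in $I$, so $(t,j)$ is not stranded. The contribution of $I$ to $\Sigma$ is therefore at most
$$|I|\sum_{j:\,s_j>|I|/2}\frac1{s_j}\le4.$$
Moreover, $I$ contributes only if the path visits $U$ during $I$. In that case the path stays in $V$ throughout $I$. Thus
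$$\Sigma\le\frac8\rho\int_{-s_0}^{2s_0}v(t)\,1_V(X_t)\,dt.$$
Taking expectations gives $\mathbf E[\Sigma]\le(24s_0/\rho)\int_V\lambda\,d\mathrm{vol}$. Now apply (5). □

### 5.2 A small random net at each scale

Put $k=20$. For a tuple $S\in\Omega^k$, let $d(c,S)$ be the distance from $c$ to its nearest entry.

**Lemma 5.3.** *For each $j$ there is a kernel $N_j$ from $\Omega$ to $\Omega^k$ such that:*

1. *$\|N_j(x)-N_j(x')\|\le CL_j|x-x'|$;*
2. *if $P_j(x)(B(c,\rho))\ge1/4$, then $S\sim N_j(x)$ satisfies $d(c,S)\le3\rho$ almost surely.*

*Proof.* Define
$$m_x(S)=\sup\big\{P_j(x)(B(c,\rho)):\ d(c,S)>3\rho\big\},$$
with $\sup\emptyset=0$. By lower semicontinuity in $c$, the supremum can be taken over a fixed countable dense set, so $m_x(S)$ is jointly Borel. Let $w_x(S)$ be $2-8m_x(S)$ truncated to $[0,1]$. We take $N_j(x)$ to be the normalization of the measure $w_x\cdot P_j(x)^{\otimes k}$. Property 2 holds because $w_x(S)>0$ implies $m_x(S)<1/4$.

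We next bound the normalizing constant. Choose a maximal family of disjoint balls of radius $\rho$, each of $P_j(x)$-measure greater than $1/8$. There are at most seven of them. A sample from $P_j(x)^{\otimes k}$ hits them all with probability at least $1-7(7/8)^{20}>1/2$. Every ball $B(c,\rho)$ of measure greater than $1/8$ meets a member of the family, so on this event its center has $d(c,S)\le3\rho$. Hence $w_x(S)=1$ on this event, and the normalizing constant is at least $1/2$.

Finally, $|m_x(S)-m_{x'}(S)|\le\|P_j(x)-P_j(x')\|$. The unnormalized measures therefore differ by at most $(k+8)\|P_j(x)-P_j(x')\|$. Property 1 follows from (1) and (2). □

### 5.3 Stable representatives

The next lemma is deterministic and holds in any pseudometric space.

**Lemma 5.4.** *Let $\sigma>0$. To each sequence $\mathbf S=(S_0,\dots,S_J)$ of $k$-tuples, and each point $c$ with $d(c,S_J)\le\sigma$, one can assign in a Borel way a probability measure $q(c;\mathbf S)$ on $\Omega$ such that:*

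1. *$q(c;\mathbf S)$ is supported within distance $C\sigma$ of $c$;*
2. *$\|q(c;\mathbf S)-q(c';\mathbf S)\|\le C\,d(c,c')/\sigma$ whenever both are defined;*
3. *if $S_i=S_i'$ for all $i\le j$, and $d(c,S_i),\,d(c,S_i')\le\sigma$ for all $i\ge j$, then $q(c;\mathbf S)=q(c;\mathbf S')$.*

*Proof.* Rescale so that $\sigma=1$.

*The lists.* For each level $l\in\{1,\dots,k\}$, put $a_l=100^l$. Call an entry $y$ of $S_j$ *$l$-isolated* if no entry of $S_j$ has distance from $y$ in $(a_l,100a_l]$. These $k$ intervals are disjoint and there are only $k-1$ other entries. So every entry is $l$-isolated for some $l$.

Fix a level $l$ and write $a=a_l$. We maintain a list of representatives, initially empty. At step $j=0,1,\dots,J$, process the $l$-isolated entries $y$ of $S_j$ in order, by the following rule.

> If no member of the list is at distance at most $4a$ from $y$, delete all members at distance at most $30a$ from $y$, and then insert $y$.

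Let $R_l(j)$ be the list after step $j$. It has three properties.

(i) *Its members are more than $30a$ apart.* This is immediate from the rule.

(ii) *Every $l$-isolated entry $y$ of $S_j$ is within $4a$ of $R_l(j)$.* This holds just after $y$ is processed. Suppose that a later insertion of $y'$, in the same step, deletes a member within $4a$ of $y$. Then $d(y,y')\le34a$. Isolation forces $d(y,y')\le a$, so $y'$ takes over from the deleted member.

(iii) *If $d(c,S_j)\le3$ for all $j\ge e$, then $R_l(j)\cap B(c,10a)$ changes at most once as $j$ runs from $e$ to $J$.* To see this, let $y$ be inserted at a step $j\ge e$. Its distance from the entry of $S_j$ nearest to $c$ is either at most $a$ or greater than $100a$. So the insertion is either *near*, with $d(y,c)\le2a$, or *far*, with $d(y,c)>99a$. Far insertions neither add nor delete anything in $B(c,10a)$. The first near insertion therefore survives all far insertions. It also prevents every later near insertion, since two near points are within $4a$ of each other.

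*The measure.* For $\theta\ge1$ define the entry time
$$e_\theta(c)=\min\{j:\ d(c,S_i)\le\theta\text{ for all }j\le i\le J\}.$$
Let $\xi(u)$ be $6-u$ truncated to $[0,1]$, and let $[z]$ denote the unit mass at $z$. Set
$$\omega_l(c,j)=\sum_{z\in R_l(j)}\xi\Big(\frac{d(c,z)}{a_l}\Big)[z],\qquad\omega(c)=\sum_{l=1}^k\int_1^2\omega_l\big(c,e_\theta(c)\big)\,d\theta.$$
By (i), each $\omega_l(c,j)$ has mass at most $1$. For $j=e_\theta(c)$ with $\theta\le2$, some entry of $S_j$ is within $2$ of $c$. That entry is $l$-isolated for some $l$, so by (ii) the list $R_l(j)$ has a member within $5a_l$ of $c$. Hence $\|\omega(c)\|\ge1$. Define $q(c;\mathbf S)=\omega(c)/\|\omega(c)\|$.

Property 1 holds with $C=6a_k$. Under the hypothesis of Property 3, the two sequences have the same entry times, and these are at most $j$. They also have the same lists up to step $j$. This proves Property 3.

*Property 2.* We may assume $\Delta=d(c,c')\le1$. Fix a level $l$. Both $\omega_l(c,j)$ and $\omega_l(c',j)$ are supported on $R_l(j)\cap B(c,10a_l)$, which has at most one element by (i). Therefore
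$$\|\omega_l(c,j)-\omega_l(c',j)\|\le\Delta\qquad\text{for every }j.\tag{6}$$

For $\theta\in[1,2]$, both $e_\theta(c)$ and $e_\theta(c')$ are at least $e_3(c)$. By (iii), the sequence $\omega_l(c,j)$, $j\ge e_3(c)$, is either constant or changes just once, say between $j^*$ and $j^*+1$. So $\omega_l(c,e_\theta(c))$ and $\omega_l(c,e_\theta(c'))$ can differ only when exactly one of the two entry times is at most $j^*$. Now
$$e_\theta(c)\le j^*\iff\max_{i\ge j^*}d(c,S_i)\le\theta,$$
and this maximum is $1$-Lipschitz in $c$. The exceptional values of $\theta$ thus have measure at most $\Delta$.

Together with (6), this shows that each level contributes at most $3\Delta$ to $\|\omega(c)-\omega(c')\|$. By (1), we get $\|q(c;\mathbf S)-q(c';\mathbf S)\|\le6k\Delta$. □

### 5.4 The kernel

**Proposition 5.5.** *For each $\rho>0$ there is a kernel $p_\rho$ such that $p_\rho(x)$ is supported within $d$-distance $C\rho$ of $x$, and*
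$$\operatorname{slope}p_\rho(x)\le C\Big(\frac{\lambda(x)}\rho+L_0+b_\rho(x)\Big)\qquad\text{for every }x.$$

*Proof.* Draw $S_i\sim N_i(x)$ independently for $0\le i\le J$. Put $p_\rho(x)=\mathbf E\,q(x;\mathbf S)$, using $\sigma=3\rho$. This is defined because $J$ is good at $x$, so that $d(x,S_J)\le3\rho$. The support bound is Property 1 of Lemma 5.4.

Fix $x$. Let $j$ be the least index such that every $i\ge j$ is good at $x$. By (2), all $x'$ sufficiently close to $x$ satisfy $P_i(x')(B(x,\rho))>1/4$ for $j\le i\le J$. Let $\mathbf S'$ be the sequence drawn at such an $x'$. By Lemma 5.3, almost surely
$$d(x,S_i)\le\sigma\quad\text{and}\quad d(x,S_i')\le\sigma\qquad\text{for all }j\le i\le J.$$
Couple $S_i$ with $S_i'$ optimally, independently for each $i$. By Property 3 of Lemma 5.4, we have $q(x;\mathbf S)=q(x;\mathbf S')$ unless the coupling fails for some $i\le j$. Property 2 compares $q(x;\mathbf S')$ with $q(x';\mathbf S')$. Hence
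$$\|p_\rho(x)-p_\rho(x')\|\le C|x-x'|\sum_{i\le j}L_i+C\,\frac{d(x,x')}\rho.$$
If $j=0$, the sum equals $L_0$. Otherwise $j-1$ is bad at $x$, and the sum is at most $2/s_j=4/s_{j-1}\le4b_\rho(x)$. Inequality (4) finishes the proof. □

It remains to combine different resolutions. We use a Whitney-type partition of unity, as in [LN05].

*Proof of Theorem 5.1.* Let $\rho$ range over the integer powers of $2$, and define
$$\vartheta_\rho(x)=\max\Big\{0,\ 1-\Big|\log_2\frac{r(x)}{4\rho}\Big|\Big\},\qquad U_\rho=\{2\rho\le r\le8\rho\},\qquad V_\rho=\{\rho\le r\le9\rho\}.$$
The functions $\vartheta_\rho$ sum to $1$, and $\vartheta_\rho$ vanishes outside the closed set $U_\rho$. Only finitely many $U_\rho$ are nonempty. By (4), $\operatorname{slope}\vartheta_\rho\le\lambda/\rho$ on $U_\rho$.

Put $p=\sum_\rho\vartheta_\rho\,p_\rho$. The first conclusion of the theorem follows from Proposition 5.5. The slope of $p$ is at most the bounded Borel function
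$$h=C\sum_\rho1_{U_\rho}\Big(\frac\lambda\rho+L_0+b_\rho\Big).$$
Since $r$ is $1$-Lipschitz for $d$, Lemma 5.2 applies to the pair $U_\rho,V_\rho$. Each point lies in at most four of the sets $V_\rho$. Thus
$$\int rh\,d\mathrm{vol}\le C\sum_\rho\int_{V_\rho}\lambda\,d\mathrm{vol}+CL_0\sup r\le C\int\lambda\,d\mathrm{vol}+CL_0\sup r.$$
In Gaussian space the last term is zero. On the torus, we choose $s_0$ at the outset so that it is at most $\eta$. □

## 6 Completeness

We need one sound measure $\pi$ that rarely separates the values of any function of small total variation, and whose marginals are dominated by a multiple of $\mu$. We first satisfy any single weighted combination of these requirements. Below, $\phi(y)$ can be read as the price of querying $y$.

**Lemma 6.1.** *There is a universal $\kappa_0\ge1$ with the following property. Let $g_1,\dots,g_m\in\mathcal C_c^\infty(\Omega)$, let $\phi\ge0$ be bounded and continuous, and let $\eta'>0$. Then some sound measure $\pi$ satisfies*
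$$\int\Big[\sum_i|g_i(x)-g_i(y)|+\phi(x)+\phi(y)\Big]d\pi\le\kappa_0\Big(\delta\sum_i\mathrm{TV}(g_i)+\int\phi\,d\mu\Big)+\eta'.$$

*Proof.* Let $d$ and $\lambda$ be as in Section 5. For a small $\eta>0$, define
$$r(x)=\eta+\inf_z\{\phi(z)+d(x,z)\}.$$
This function is $1$-Lipschitz for $d$, and $\eta\le r\le\eta+\phi$. Fix a dense sequence in $\Omega$. Let $\tau(y)$ be its first member $z$ with $\phi(z)+d(y,z)\le r(y)$. Such a member exists by continuity, and $\tau$ is Borel.

Take $p$ and $h$ from Theorem 5.1. For $Y\sim p(x)$, almost surely
$$\phi(\tau(Y))+d(x,\tau(Y))\le r(Y)+d(x,Y)\le r(x)+2d(x,Y)\le Cr(x).\tag{7}$$
Let $\tilde p(x)$ be the law of $\tau(Y)$. Applying a map cannot increase total variation distance, so $\operatorname{slope}\tilde p\le h$. Let $\pi$ be the sound measure (3) built from $\tilde p$ and $h$. By (7) and the triangle inequality,
$$\begin{aligned}\int[d(x,y)+\phi(x)+\phi(y)]\,d\pi&\le3\int(\phi+Cr)\,d\mu+C\delta\int rh\,d\mathrm{vol}\\&\le C\Big(\int\phi\,d\mu+\delta\int\lambda\,d\mathrm{vol}\Big)+C(1+\delta)\eta.\end{aligned}$$
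Since $\int\lambda\,d\mathrm{vol}=\sum_i\mathrm{TV}(g_i)$, a small enough $\eta$ gives the claim. □

By Fact 2.3(b), the following theorem contains Theorem 1.2.

**Theorem 6.2.** *There is an exchangeable pair $(X,Y)$, each with law $\mu$, such that*
$$\frac1{\kappa_0}K_\delta(f)\le\mathbf E|f(X)-f(Y)|\le K_\delta(f)\qquad\text{for all }f\in L^1(\mu).$$

*Proof.* Choose a sequence $(g_i)$ that is dense in $\mathcal C_c^\infty(\Omega)$ for the norm $\sup|g|+\sup|\nabla g|$. Choose a sequence $(\phi_i)$ of nonnegative bounded continuous functions that includes the constant $1$, the functions $1-\chi_R$ for $R=1,2,\dots$, and a uniformly dense family of nonnegative compactly supported functions.

Fix $m$. Associate to each sound $\pi$ the vector in $\mathbb R^{2m}$ with coordinates
$$\int|g_i(x)-g_i(y)|\,d\pi-\kappa_0\delta\,\mathrm{TV}(g_i),\qquad\int[\phi_i(x)+\phi_i(y)]\,d\pi-\kappa_0\int\phi_i\,d\mu\qquad(i\le m).$$
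These vectors form a convex set. We claim that one of them has all its coordinates below $1/m$.

If not, the separating hyperplane theorem gives nonnegative weights $\alpha_i,\beta_i$, with total $1$, for which every such vector has weighted sum at least $1/m$. This contradicts Lemma 6.1, applied to the functions $\alpha_ig_i$, to $\phi=\sum_i\beta_i\phi_i$, and to any $\eta'<1/m$. Let $\pi_m$ be a sound measure witnessing the claim.

The constraints for $1$ and $1-\chi_R$ show that the sequence $(\pi_m)$ has bounded mass and is tight. By Prokhorov's theorem, a subsequence converges weakly to a finite measure $\pi$. All the integrands involved are bounded and continuous. So $\pi$ is sound, and by density it satisfies
$$\int|g(x)-g(y)|\,d\pi\le\kappa_0\delta\,\mathrm{TV}(g)\quad(g\in\mathcal C_c^\infty),\qquad\pi^{(1)}+\pi^{(2)}\le\kappa_0\mu,\tag{8}$$
where $\pi^{(1)},\pi^{(2)}$ are its marginals.

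The marginal bound makes $f\mapsto\int|f(x)-f(y)|\,d\pi$ continuous on $L^1(\mu)$. The seminorm $K_\delta$ is also continuous, and bounded continuous functions are dense. Hence the soundness inequality extends to all $f\in L^1(\mu)$. In the other direction, (8) gives
$$\int|f(x)-f(y)|\,d\pi\le\kappa_0\|f-g\|_{L^1(\mu)}+\kappa_0\delta\,\mathrm{TV}(g)\qquad\text{for all }g\in\mathcal C_c^\infty.$$
By Fact 2.3(a), we conclude that $K_\delta(f)\le\int|f(x)-f(y)|\,d\pi\le\kappa_0K_\delta(f)$.

Finally, average $\pi$ with its transpose and divide by $\kappa_0$. The result is symmetric, with a common marginal $\nu\le\mu$. Placing the measure $\mu-\nu$ on the diagonal completes it to the law of $(X,Y)$. □

*Proof of Corollary 1.4.* Let $\mu$ be $\mathrm{vol}$ conditioned on $\bigcup_iQ_i$, and put $F_I=\bigcup_{i\in I}Q_i$. Each $\mathrm{sep}(I)$ is finite, because the $Q_i$ are disjoint and compact. Fact 2.3(c) gives $K_\delta(F_I)\le\delta\,\mathrm{sep}(I)$.

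Choose smooth sets $G_\delta$ that attain $K_\delta(F_I)$ to within $\delta^2$. As $\delta\to0$, their surface areas stay bounded and $\mu(F_I\triangle G_\delta)\to0$. Sets of bounded perimeter have a subsequence converging in $L^1_{\mathrm{loc}}$, and perimeter is lower semicontinuous under this convergence [AFP00, Section 3.3]. Hence $K_\delta(F_I)/\delta\to\mathrm{sep}(I)$.

For $i\ne j$, let $w_{ij}^\delta$ be $1/\delta$ times the probability that a $(\mu,\delta)$-needle has one end in $Q_i$ and the other in $Q_j$. By Theorem 1.2, the weight of the cut $I$ lies between $K_\delta(F_I)/(\kappa_0\delta)$ and $K_\delta(F_I)/\delta$. In particular the weights are bounded. Any subsequential limit as $\delta\to0$ has the required property. □

## 7 Testing under an unknown distribution

*Proof of Theorem 1.3.* Keep $\kappa=200\kappa_0$ and $\delta=\epsilon/(\kappa A)$, and put $\zeta=\epsilon/\kappa$. Partition $\mathbb T^n$ into $N=\lceil\sqrt nM/\delta\rceil^n$ congruent cubes. Draw $O(N/\zeta^2)$ unlabeled points. Let $\hat\mu$ be their histogram, which spreads the empirical mass of each cube uniformly over that cube.

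Run the algorithm of Section 3 for the known measure $\hat\mu$. Answer each query by labeling an independent, uniformly chosen sample point from the same cube.

Write $f=1_F$. With probability at least $19/20$, the empirical distribution of the pair (cube, label) is within $\zeta$ of its true distribution in $\ell_1$. This follows from Markov's inequality, since the expected distance with $s$ samples is at most $\sqrt{2N/s}$. Condition on such a sample.

For a Lipschitz $g:\mathbb T^n\to[0,1]$, let $\bar g$ be its Lebesgue average on each cube. On a cube of side $a$, changing one coordinate at a time gives $\int|g-\bar g|\le a\sqrt n\int|\nabla g|$. Both $\mu$ and its exact histogram have density at most $M$. Therefore
$$\|g-\bar g\|_{L^1(\mu)}\le\delta\,\mathrm{TV}(g),\qquad\|g-\bar g\|_{L^1(\hat\mu)}\le\delta\,\mathrm{TV}(g)+\zeta.\tag{9}$$

Let $\alpha(x)$ be the fraction of sample points in the cube of $x$ that lie in $F$, with $\alpha=0$ on empty cubes. Put $\beta=\int\min\{\alpha,1-\alpha\}\,d\hat\mu$. Independent bits with means $u$ and $v$ differ with probability $D(u,v)=u+v-2uv$, and
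$$\max\big\{|u-v|,\ \min\{u,1-u\}\big\}\le D(u,v)\le|u-v|+2\min\{u,1-u\}.\tag{10}$$
Let $T$ be the probability that the two labels of a needle differ, and let $\hat K$ be $K_\delta(\alpha)$ computed under $\hat\mu$. By (10) and Theorem 6.2,
$$\max\{\beta,\ \hat K/\kappa_0\}\le T\le\hat K+2\beta.\tag{11}$$

The integral $E_g=\int D(\alpha,\bar g)\,d\hat\mu$ is the empirical mean of $|f-\bar g|$. It is thus within $\zeta$ of $\|f-\bar g\|_{L^1(\mu)}$. Write $B_g=\|f-g\|_{L^1(\mu)}+\delta\,\mathrm{TV}(g)$. By (9) and (10), both $\beta$ and $\|\alpha-\bar g\|_{L^1(\hat\mu)}$ are at most $E_g\le B_g+\zeta$. Using (9) again gives $\hat K\le3B_g+2\zeta$. In the other direction,
$$B_g\le E_g+\zeta+2\delta\,\mathrm{TV}(g)\le\|\alpha-g\|_{L^1(\hat\mu)}+3\delta\,\mathrm{TV}(g)+2\beta+2\zeta.$$

By truncation, functions $g$ with values in $[0,1]$ suffice to compute both $K_\delta(f)$ and $\hat K$. Taking infima over $g$ and applying (11), we obtain
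$$T\le5K_\delta(F)+4\zeta,\qquad K_\delta(F)\le3\hat K+2\beta+2\zeta\le5\kappa_0T+2\zeta.$$
In the completeness case this gives $T\le14\epsilon/\kappa$. In the soundness case it gives $T\ge39\epsilon/\kappa$. By a Chernoff bound, the threshold $25\epsilon/\kappa$ distinguishes these with probability at least $19/20$. □

**Remark 7.1.** For $n\ge2$, the unlabeled sample size cannot be bounded without some quantitative hypothesis on $\mu$. Compare two instances. In the first, $\mu$ is uniform on a huge random finite set, whose points are labeled at random. Tiny balls fit these labels with arbitrarily small surface area. In the second, $\mu$ is uniform on the torus and $F$ is a random union of extremely small cubes. With high probability this set is $1/4$-far from having surface area at most $\kappa A$. For any fixed sample size, both labeled samples converge in total variation to uniform points with independent labels.

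## 8 Conclusion

Euclidean and Gaussian surface area can be tested under every distribution, in every dimension, with $O(1/\epsilon)$ queries and a universal approximation factor. Three questions remain. Can the factor be brought arbitrarily close to $1$ for every $\mu$, as Neeman did for $\mu=\mathrm{vol}$? Can a $(\mu,\delta)$-needle be sampled efficiently from a natural description of $\mu$? And does Theorem 1.2 hold when surface area is defined by an arbitrary log-concave measure?
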